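\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{The Computational Price of Heteroskedasticity:\\
Prediction Intervals for Fixed-Size Deep Networks\\ with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that is trained on the quantile loss and calibrated on a holdout set gives prediction intervals with valid average coverage. Whether the intervals also adapt to the covariates depends on whether the conditional quantiles can be learned, and the usual guarantees assume that the empirical risk can be minimized. We determine what adaptation costs in computation in the following model. The covariates are standard Gaussian in $\R^d$. The conditional quantiles are ReLU networks of fixed size, any depth and bounded weights. The conditional density is at most $1$ everywhere and at least $1/\kappa$ within unit distance of these quantiles, so that $\kappa$ measures heteroskedasticity. For conditional coverage error $\epsilon$, put
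\[
\lambda=\min\big\{\sqrt{\log\kappa},\ \log(1/\epsilon)\big\}.
\]
We give an algorithm whose running time is $d^{O(\lambda)}$ times a factor free of $d$. If the response depends on the covariates through a fixed number of projections, the time is $(d/\epsilon)^{O(\lambda)}$, which is polynomial for every fixed $\kappa$. Conversely, for one fixed architecture, $d\ge1/\epsilon$ and $\lambda$ above a constant, every statistical query algorithm has cost $d^{\Omega(\lambda)}$. The same networks can be learned as conditional means in polynomial time under any noise of bounded variance. For statistical query algorithms, adaptive intervals are therefore strictly harder than point predictions.
\end{abstract}

\section{Introduction}

\citet{KJL20} attach three outputs to a deep network, fit them to the conditional median and to two outer conditional quantiles, and adjust the resulting prediction interval (PI) on a holdout set. \citet{RPC19} proposed a closely related method. The adjustment guarantees coverage on average over the covariates for any i.i.d.\ data. The purpose of the network is to obtain more than this, namely an interval whose position and width follow the conditional law of the response. That cannot be guaranteed without assumptions \citep{Vovk12}.

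\citet{KJL20} conjecture that their network learns the conditional quantiles. They argue by analogy: a network learns the conditional mean, provided its empirical risk can be minimized. The statistical part of this argument has since been carried out for sparse ReLU networks \citep{MTC22,Isaev26}. The proviso remains, and it is not harmless, because minimizing the empirical risk of even a very small network is NP-hard \citep{GKMR21}. We ask whether the analogy survives when computation is counted. If a network can be learned efficiently as a conditional mean, can it be learned efficiently as a conditional quantile?

Algorithms with guarantees have mostly been developed for the squared loss. Under Gaussian inputs, bias-free networks with one hidden layer can be learned in polynomial time if the width is fixed \citep{CDGKM23,DK24} or the output weights are positive \citep{DDWZ26,Zheng26}. These methods use exact identities between the weights and the moments of the data. For a quantile there are no such identities, since every moment is weighted by the unknown conditional density. The general methods that cover deeper networks, through kernels \citep{GKKT17} or dimension reduction \citep{CKM22,DIKR25}, take time exponential in $1/\epsilon$.

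We show that the unknown density changes the complexity of the problem, and by how much. Take Gaussian covariates and a network of fixed size, and let the conditional density near the quantile be within a factor $\kappa$ of its global upper bound. At high accuracy, the best exponent of $d$ among statistical query algorithms is then of order $\sqrt{\log\kappa}$. The upper bound holds for every fixed architecture, and the lower bound for one. Bounded heteroskedasticity thus gives a bounded exponent, and polynomial time in $d$ and $1/\epsilon$ when the response depends on a fixed number of projections. But no single exponent works for all $\kappa$. For the conditional mean, a single exponent does.

Sections \ref{sec:pi} and \ref{sec:model} define the error criterion and the model. Section \ref{sec:upper} constructs the intervals. Section \ref{sec:lower} proves the matching lower bound, makes the comparison with means, and discusses earlier work in more detail.

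\subsection{Prediction intervals}\label{sec:pi}

The data $D$ consist of i.i.d.\ copies of $(X,Y)\in\R^d\times\R$ with $d\ge2$, and $(X,Y)$ also denotes a new observation. Let $F(t|x)=\Prob(Y\le t\mid X=x)$. We fix $\alpha\in(0,1)$, and $\tau$ is always one of the levels $\alpha/2$, $1/2$ and $1-\alpha/2$.

\begin{definition}
The \emph{conditional coverage error} of an estimate $\hat q$ at level $\tau$ is
\[
\err_\tau(\hat q)=\E\big[\,|F(\hat q(X)|X)-\tau|\ \big|\ D\big].
\]
\end{definition}

For continuous $F(\cdot|x)$, the coverage of a PI $[\hat l,\hat u]$ given $X$ and $D$ differs from $1-\alpha$ by at most $\err_{\alpha/2}(\hat l)+\err_{1-\alpha/2}(\hat u)$ in mean absolute value. If the conditional density is at most $1$, the excess quantile loss of $\hat q$ is at least $\err_\tau(\hat q)^2/2$. A lower bound for this error is therefore also a lower bound for minimizing the risk.

\subsection{The model}\label{sec:model}

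For $W\ge1$, let $\mathcal F(M,W)$ be the set of continuous $f:\R^d\to\R$ for which there are affine functions $a_1,\dots,a_M$ with $\|\nabla a_i\|\le W$, $|a_i(0)|\le W$ and $f(x)\in\{a_1(x),\dots,a_M(x)\}$ for all $x$. A ReLU network with $s$ hidden units, of any depth and with biases, is of this form with $M=2^s$. For a fixed architecture, $W$ is polynomial in the norms of the parameters. Every $f\in\mathcal F(M,W)$ is $W$-Lipschitz. It equals a single $a_i$ on each convex set on which any two of the $a_i$ are either identical or nowhere equal.

\begin{definition}\label{def:model}
Let $\kappa\in[2,\infty]$. The law of $(X,Y)$ belongs to $\mathcal P_\tau(M,W,\kappa)$ if $X\sim N(0,I_d)$ and there is a $q\in\mathcal F(M,W)$ such that, for all $x$,
\begin{enumerate}
\item[(i)] $F(q(x)|x)=\tau$;
\item[(ii)] $F(\cdot|x)$ has a density that is at most $1$ on $\R$ and at least $1/\kappa$ on $[q(x)-1,q(x)+1]$.
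\end{enumerate}
The law has \emph{index $r$} if $F(\cdot|x)$ depends on $x$ only through its projection onto an unknown subspace of dimension at most $r$.
\end{definition}

The upper bound in (ii) fixes the unit of $Y$. If $Y$ given $X$ is normal with a standard deviation between $1$ and $\sigma_{\max}$, then $\kappa$ is of order $\sigma_{\max}$. The shape of the conditional law may change arbitrarily with $x$, and no moments are required. The value $\kappa=\infty$ removes the lower bound. The law has index $r$ if the conditional quantiles at all levels are computed from a common first layer of width $r$.

Let $\clip(y)=\max(-1,\min(y,1))$. Conditions (i) and (ii) imply
\begin{equation}\label{eq:sandwich}
R_t(x):=F(t|x)-\tau=w_t(x)\,\clip(t-q(x)),\qquad 1/\kappa\le w_t(x)\le1 .
\end{equation}
For $\epsilon\in(0,1/2]$ we write
\[
\lambda=\lambda(\kappa,\epsilon)=\min\big\{\sqrt{\log\kappa},\ \log(1/\epsilon)\big\}\ \ge\ \log2 .
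\]

\subsection{Comments on computation}

Running time counts observations read and operations on real numbers, with normal quantiles and eigenvectors computed exactly. The algorithms are given $M$, $W$, $\kappa$, $\epsilon$ and, if applicable, $r$.

The lower bound concerns statistical query (SQ) algorithms \citep{Kearns98}. An SQ algorithm of \emph{cost} $T$ chooses, adaptively and possibly at random, at most $T$ functions $\phi:\R^{d+1}\to[-1,1]$. For each it receives $\E\phi(X,Y)$ up to an adversarial error of at most $1/T$. It may compute without limit and return any measurable function. This covers gradient descent on any network and any loss, as long as the gradients are bounded and are used only to inverse-polynomial accuracy. It does not cover all algorithms.

The letter $C$ denotes constants that may change from line to line.

\section{Construction of adaptive PIs}\label{sec:upper}

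By \eqref{eq:sandwich}, the coverage error of a constant $t$ is a piecewise affine function multiplied by an unknown weight. We first show that a polynomial of degree $O(\lambda)$ detects such a function, whatever the weight. We then use these polynomials to find the directions on which the quantile depends, and finally calibrate.

\subsection{Detecting miscoverage}

\begin{lemma}\label{lem:key}
For every $m\ge1$ there is a $C=C(m)$ with the following property. Let $X$ be standard normal in any dimension, and let $z_1,\dots,z_m$ be affine functions, none identically zero. Suppose that $|h|\le1$ and that $h$ is affine and does not change sign on each cell
\[
O_\sigma=\{x:\sigma_jz_j(x)>0\text{ for all }j\},\qquad\sigma\in\{\pm1\}^m .
\]
Let $w$ be measurable with $1/\kappa\le w\le1$ and $\E|wh|\ge\epsilon$, where $\epsilon\le1/2$. Then there is a polynomial $p$ in $z_1,\dots,z_m$ with
\[
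\deg p\le C\lambda,\qquad \E p^2=1,\qquad \E[whp]\ge\epsilon^{C\lambda}.
\]
\end{lemma}

For fixed $\kappa$, the degree is bounded regardless of $\epsilon$ and of the geometry of the cells. The difficulty is that cells can be arbitrarily thin or remote, so the $z_j$ live on unrelated scales in different cells. No polynomial of bounded degree matches the sign of $h$ on all scales. We show that tilting the measure by a suitable monomial in the $z_j$ concentrates each $|z_j|$ on a single scale.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Rescale so that $\E z_j^2=1$. Then $z_j$ is either the constant $\pm1$ or a normal variable with density at most $1$ on $[-1/2,1/2]$. Together with H\"older's inequality, this gives
\begin{equation}\label{eq:gauss}
\Prob(|z_j|\le a)\le2a\quad(a>0),\qquad
\E\prod_j(1+|z_j|)^a\le(Ca)^{Ca}\quad(a\ge1).
\end{equation}
Let $\ell=\lceil C_0\lambda\rceil$, where $C_0=C_0(m)$ is large, and let $n=26m^2\ell$. Let $\Sigma$ be the set of $\sigma$ with $\E[|h|;O_\sigma]>0$, and let $\iota_\sigma\in\{\pm1\}$ be the sign of $h$ on $O_\sigma$.

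\emph{Step 1: matching the sign on a range of scales.} Following \citet{Newman64}, put
\[
\mathcal N(y)=\prod_{i=-\ell}^{\ell}(y+2^i)^{2m}.
\]
For $y\ge0$ we have $\mathcal N(y)\ge1$ and $|2^i-y|\le2^i+y$. If $2^{-\ell}\le y\le2^\ell$, then $|2^i-y|\le(2^i+y)/3$ for some $i$, and hence $0\le\mathcal N(-y)\le9^{-m}\mathcal N(y)$. Given scales $\rho_1,\dots,\rho_m>0$, define
\[
S=\sum_{\sigma\in\Sigma}\iota_\sigma\prod_j\mathcal N(\sigma_jz_j/\rho_j),
\qquad
\Theta=\max_j\max\{|z_j|/\rho_j,\ \rho_j/|z_j|\}.
\]
On $O_\sigma\cap\{\Theta\le2^\ell\}$, each other term of $S$ is at most $9^{-m}$ times the term $\sigma$ in absolute value. Therefore
\begin{equation}\label{eq:S}
\iota_\sigma S\ge\tfrac12\ \text{ on }O_\sigma\cap\{\Theta\le2^\ell\}\ \text{ for }\sigma\in\Sigma,
\qquad
|S|\le2^m\prod_j\big(2^\ell+|z_j|/\rho_j\big)^{6m\ell}\ \text{ everywhere}.
\end{equation}

\emph{Step 2: tilting to a single scale.} For $\sigma\in\Sigma$ and $N\in(0,\infty)^m$ let
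\[
\Psi_\sigma(N)=\log\E\Big[\,|h|\prod_j|z_j|^{N_j};\ O_\sigma\Big].
\]
This is a cumulant generating function, so it is smooth and convex. The map $(y,a)\mapsto a\log(y/a)$ is concave on $(0,\infty)^2$, and $|h|$ is affine on the convex set $O_\sigma$. Hence
\[
(x,N)\mapsto\one_{O_\sigma}(x)\,|h(x)|\,e^{-\|x\|^2/2}\prod_j\big(|z_j(x)|/N_j\big)^{N_j}
\]
is log-concave. Marginals of log-concave functions are log-concave \citep{Prekopa73}, so $\Psi_\sigma(N)-\sum_jN_j\log N_j$ is concave. Thus $0\preceq\nabla^2\Psi_\sigma(N)\preceq\mathrm{diag}(1/N_j)$.

Let $K=4^mn$. Let $L_\sigma$ be the affine function tangent to $\Psi_\sigma$ at $(2K,\dots,2K)$, and let $g_\sigma$ be its gradient. By Taylor's theorem,
\begin{equation}\label{eq:tangent}
L_\sigma\le\Psi_\sigma\le L_\sigma+2mK\qquad\text{on }[K,4K]^m .
\end{equation}
There is a vector $N\in[2K,3K)^m$ of even integers with
\begin{equation}\label{eq:generic}
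|L_\sigma(N)-L_{\sigma'}(N)|\ge n\|g_\sigma-g_{\sigma'}\|_\infty\qquad\text{for all }\sigma,\sigma'\in\Sigma .
\end{equation}
To see this, draw $N$ uniformly. For a given pair, condition on all coordinates except one in which $|g_\sigma-g_{\sigma'}|$ is largest. The inequality fails for at most $n$ of the $K/2$ values of that coordinate, and there are fewer than $4^m/2$ pairs.

Fix such an $N$, let $*\in\Sigma$ maximize $L_\sigma(N)$, and set $\rho_j=\exp(g_{*,j})$. Let $Z=\E[\,|h|\prod_jz_j^{N_j}]$, and let $\tilde\E$ be expectation under the law with density $|h|\prod_jz_j^{N_j}/Z$ relative to the normal law. By \eqref{eq:tangent} and \eqref{eq:generic}, for all $\sigma\in\Sigma$ and each coordinate vector $e_j$,
\[
\Psi_\sigma(N\pm ne_j)\mp ng_{*,j}
\le L_\sigma(N)+n\|g_\sigma-g_*\|_\infty+2mK
\le L_*(N)+2mK\le\log Z+2mK .
\]
Summing over $\sigma$ gives $\tilde\E(|z_j|/\rho_j)^{\pm n}\le2^me^{2mK}$. Since $K=4^mn$, there is a $B$, depending on $m$ but not on $C_0$, with
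\begin{equation}\label{eq:theta}
\tilde\E\,\Theta^n\le2^{Bn}.
\end{equation}

\emph{Step 3: the case $\lambda=\sqrt{\log\kappa}$.} Use the scales of Step 2 and put $p_0=S\prod_jz_j^{N_j}$. Choose $C_0$ so that $\ell\ge\max(4B,\sqrt{\log_2\kappa})$. On $\{\Theta>2^\ell\}$, \eqref{eq:S} gives $|S|\le\Theta^{m+12m^2\ell}\le\Theta^{n/2}$. By \eqref{eq:theta},
\[
\tilde\E\big[\Theta^{n/2};\Theta>2^\ell\big]\le2^{Bn-\ell n/2}\le2^{-\ell n/4}\le2^{-6\ell^2}\le\frac1{32\kappa}.
\]
The same bound holds for the tilted probability of $\{\Theta>2^\ell\}$. Hence
\[
\E[whp_0]=Z\,\tilde\E[w\sgn(h)S]\ge Z\Big(\frac1{2\kappa}\cdot\frac{63}{64}-\frac1{32\kappa}\Big)\ge\frac Z{4\kappa}.
\]

It remains to normalize. Because $\lambda\le\log(1/\epsilon)$, we have $2^\ell\le\epsilon^{-C}$ and $\kappa=e^{\lambda^2}\le\epsilon^{-\lambda}$. By \eqref{eq:gauss}, the set where all $|z_j|\ge\epsilon/(4m)$ carries at least $\epsilon/2$ of $\E|h|$. So $Z$ and $Z\,\tilde\E|z_j|^n$ are at least $\epsilon^{C\ell}$, and $Z\le\epsilon^{-C\ell}$ by the second bound in \eqref{eq:gauss}. Now \eqref{eq:theta} yields $(2^B\rho_j)^n\ge\tilde\E|z_j|^n\ge\epsilon^{C\ell}$, so that $\rho_j\ge\epsilon^C$. Then \eqref{eq:S} and \eqref{eq:gauss} give $\|p_0\|_2\le\epsilon^{-C\ell}$. The degree of $p_0$ is at most $3mK+6m^2\ell\le C\lambda$, and $p=p_0/\|p_0\|_2$ is as claimed.

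\emph{Step 4: the case $\lambda=\log(1/\epsilon)$.} Here we use only $0\le w\le1$. Take $\rho_j=1$, $\delta=\epsilon/(8m)$ and $p_0=S\prod_j(z_j/\delta)^n$. For large $C_0$ we have $2^{-\ell}\le\delta$, and the event that $\delta\le|z_j|\le2^\ell$ for all $j$ has probability at least $1-\epsilon/2$. On this event $whp_0\ge|wh|/2$, so it contributes at least $\epsilon/4$ to $\E[whp_0]$. On the rest of $\{\Theta\le2^\ell\}$ we have $whp_0\ge0$. On $\{\Theta>2^\ell\}$, some $|z_j|$ is below $2^{-\ell}$ or above $2^\ell$. In both cases \eqref{eq:S} gives
\[
|p_0|\le2^{7m^2\ell^2-\ell n}\,\delta^{-mn}\prod_j(1+|z_j|)^{3n}.
\]
The expectation of the right side is at most $\big(2^{-19m^2\ell}(\ell/\epsilon)^C\big)^\ell$, with $C$ independent of $C_0$. This is at most $\epsilon/8$ for large $C_0$. Thus $\E[whp_0]\ge\epsilon/8$. As before, $\deg p_0\le C\lambda$ and $\|p_0\|_2\le\epsilon^{-C\ell}$.
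\end{proof}

\subsection{Conditional coverage}

Apply Lemma \ref{lem:key} with $m=M^2+3M$ and with $\epsilon/4$ in place of $\epsilon$. Let the integer $k\ge1$ be its bound on the degree, and let $\theta\le1$ be its bound on the correlation. Then $k\le C\lambda$ and $\theta\ge\epsilon^{C\lambda}$. Put $\zeta=\theta\epsilon/24$ and $t_{\max}=2MW/\zeta$. Let $G$ be the coarsest equispaced grid from $-t_{\max}$ to $t_{\max}$ with mesh at most $\zeta$, and put
\[
\eta=\frac{\zeta^2}{2M|G|},\qquad b_s=\big\lceil(2(s+1)W/\zeta)^2\big\rceil .
\]

Given orthonormal vectors $U=(v_1,\dots,v_s)$, write $x=x_U+x_\perp$ for the decomposition along their span and its complement $U^\perp$. Divide $\R$ into $b=b_s$ intervals of equal standard normal probability. Binning each $v_i'x$ divides $\R^d$ into $b^s$ cells $Q$ of equal probability. For a cell $Q$ and $t\in G$, define on $U^\perp$ the function
\[
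R_{Q,t}(z)=\E[R_t(X_U+z)\mid X\in Q].
\]
Let $P_{Q,t}$ be its projection, in $L^2$ of the normal law on $U^\perp$, onto the polynomials of degree at most $k$. In an orthonormal Hermite basis $(H_\beta)$, the coefficients of $P_{Q,t}$ are
\begin{equation}\label{eq:coef}
b^s\,\E\big[\one_Q(X)(\one_{Y\le t}-\tau)H_\beta(X_\perp)\big],\qquad|\beta|\le k,
\end{equation}
so they can be estimated by sample means. Finally let
\[
A(U)=\avg_{Q,\,t\in G}\ \E\big[\nabla P_{Q,t}(X_\perp)\nabla P_{Q,t}(X_\perp)'\big].
\]
This matrix vanishes on the span of $U$, and $\tr A(U)\le k$ because $|R_t|\le1$.

Algorithm \ref{alg} has two further parameters. In general we take $s_{\max}=\lceil2k2^k/\eta\rceil$ and $\xi=\eta/2$. For laws of index $r$ we take $s_{\max}=r$ and $\xi=(2\Lambda)^{-r-1}$, where $\Lambda=2\sqrt k\,b_r/\eta$.

\begin{algorithm}[t]
\caption{Quantile estimation by subspace search}\label{alg}
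\begin{algorithmic}
\STATE {\bfseries Input:} Level $\tau$, training data $D_1$ in $s_{\max}+1$ independent batches.
\STATE {\bfseries Output:} An estimate $\hat q$ of the conditional $\tau$-quantile.
\STATE {\bfseries Set:} $U=\emptyset$.
\FOR{$s=0$ {\bfseries to} $s_{\max}$}
\STATE Estimate the coefficients \eqref{eq:coef} on a new batch, and let $\hat A$ be the plug-in estimate of $A(U)$.
\IF{$\|\hat A\|>\eta$ and $s<s_{\max}$}
\STATE Append a top unit eigenvector $v_{s+1}$ of $\hat A$ to $U$.
\ELSE
\STATE For each cell $Q$, let $t_Q\in G$ minimize the absolute value of the estimate of $\E P_{Q,t}$.
\STATE {\bfseries Return:} The function $\hat q$ that equals $t_Q$ on $Q$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let the law of $(X,Y)$ belong to $\mathcal P_\tau(M,W,\kappa)$ and let $\epsilon\le1/2$. With suitable batch sizes, Algorithm \ref{alg} returns $\hat q$ with $\E\err_\tau(\hat q)\le\epsilon$ in time at most
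\begin{enumerate}
\item[(a)] $C'd^{C\lambda}$, where $C$ depends only on $M$, and $C'$ only on $M$, $W$ and $\epsilon$;
\item[(b)] $W^C(d/\epsilon)^{C\lambda}$ if the law has index $r$, where $C$ depends only on $M$ and $r$.
\end{enumerate}
It can also be run as an SQ algorithm whose cost obeys the same bounds.
\end{theorem}

For fixed $M$, $r$ and $\kappa$, the bound in (b) is polynomial in $d$, $W$ and $1/\epsilon$. No separation or conditioning of the weights is needed. In (a) the noise may depend on all $d$ covariates. The exponent of $d$ has the same order there, but $C'$ is exponential in $W^C\epsilon^{-C\lambda}$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call a run \emph{accurate} if every coefficient vector \eqref{eq:coef} is estimated with Euclidean error at most $\xi/(3k)$. The true vectors have norm at most $1$, and $\E\|\nabla P\|^2\le k\E P^2$ for polynomials of degree at most $k$. So in an accurate run $\|\hat A-A(U)\|\le\xi\le\eta/2$, and each $\E P_{Q,t}$ is estimated to within $\zeta$. Steps 1 to 3 concern accurate runs.

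\emph{Step 1: if $\|\hat A\|\le\eta$, then $\err_\tau(\hat q)\le3\epsilon/4$.} The map $t\mapsto\E[R_t(X)\mid X\in Q]$ is nondecreasing and $1$-Lipschitz, and it equals $\E P_{Q,t}$ on $G$. With $\pi_Q=\Prob(|q(X)|>t_{\max}\mid X\in Q)$, it is at most $\pi_Q$ at $-t_{\max}$ and at least $-\pi_Q$ at $t_{\max}$. Hence $|\E P_{Q,t_Q}|\le\pi_Q+3\zeta$. Since $\E|q(X)|\le2MW$, Markov's inequality gives
\begin{equation}\label{eq:centered}
\avg_Q|\E P_{Q,t_Q}|\le4\zeta .
\end{equation}

For $u$ in the span of $U$, let $Q$ be its cell and put $\Delta(u)=W\,\E[\|X_U-u\|\mid X\in Q]$. Consider two independent normal draws from the same randomly chosen interval. Truncating them at $\pm T$ shows that their mean distance is at most $2T/b+1/(2T)$, which is $2/\sqrt b$ for $T=\sqrt b/2$. Therefore
\begin{equation}\label{eq:delta}
\E\Delta(X_U)\le2sW/\sqrt b\le\zeta .
\end{equation}
On $U^\perp$ define
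\[
h_u(z)=\clip(t_Q-q(u+z)),\qquad\bar w_Q(z)=\E[w_{t_Q}(X_U+z)\mid X\in Q]\in[1/\kappa,1],
\]
and let $e(u)=\E|\bar w_Qh_u|(X_\perp)\le1$. Since $q$ is $W$-Lipschitz, \eqref{eq:sandwich} implies
\[
|R_{Q,t_Q}-\bar w_Qh_u|\le\Delta(u),\qquad\E[\,|R_{t_Q}(X)|\mid X\in Q]\le e(u)+\Delta(u).
\]
In particular $\err_\tau(\hat q)\le\E e(X_U)+\zeta$.

Suppose that $e(u)\ge\epsilon/4$. Restrict the functions $a_i-a_{i'}$, $t_Q-a_i$ and $t_Q-a_i\pm1$ to $u+U^\perp$, and replace those that vanish identically by the constant $1$. With these $m$ functions, Lemma \ref{lem:key} applies to $h_u$ and $\bar w_Q$. The resulting polynomial $p$ depends on $z$ only through $\Pi z$, where $\Pi$ is the projection onto the span of the vectors $(\nabla a_i)_\perp$. This projection has rank at most $M$ and does not depend on $u$. The Gaussian Poincar\'e inequality, applied to $\E[P_{Q,t_Q}\mid\Pi X]$, gives
\[
\theta\le\E[\bar w_Qh_up]\le\Delta(u)+\E[P_{Q,t_Q}\,p]
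\le\Delta(u)+|\E P_{Q,t_Q}|+\big(\E\|\Pi\nabla P_{Q,t_Q}\|^2\big)^{1/2}.
\]
The average of the last term over all cells is at most $(|G|\tr(\Pi A(U)))^{1/2}\le(2M|G|\eta)^{1/2}=\zeta$. With \eqref{eq:centered} and \eqref{eq:delta}, Markov's inequality gives $\Prob(e(X_U)\ge\epsilon/4)\le6\zeta/\theta=\epsilon/4$. Thus $\err_\tau(\hat q)\le\epsilon/2+\zeta\le3\epsilon/4$.

\emph{Step 2: in case (a), $\|\hat A\|\le\eta$ occurs for some $s\le s_{\max}$.} Complete $U$ to an orthonormal basis, and let $c_{t,\beta}$ be the Hermite coefficients of $R_t$ in that basis. With $|\beta|_\perp=\sum_{i>s}\beta_i$, put
\[
\Xi(U)=\avg_{t\in G}\sum_\beta2^{-|\beta|_\perp}c_{t,\beta}^2\in[0,1].
\]
This does not depend on the completion, because rotations of $U^\perp$ preserve the Hermite degree in $x_\perp$. Suppose that $\|\hat A\|>\eta$, and use its top eigenvector $v\in U^\perp$ as basis vector number $s+1$. Averaging over a cell is a contraction in $L^2$, so
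\[
\frac\eta2\le v'A(U)v\le k\avg_{t\in G}\sum_{|\beta|_\perp\le k,\ \beta_{s+1}\ge1}c_{t,\beta}^2
\le k2^k\big(\Xi(U,v)-\Xi(U)\big).
\]
This can happen at most $2k2^k/\eta\le s_{\max}$ times.

\emph{Step 3: in case (b), $\|\hat A\|\le\eta$ occurs for some $s\le r$.} Let $V$ be the subspace of Definition \ref{def:model}, and put $\delta_s=\sum_{i\le s}\dist(v_i,V)$. Let $y\perp V$ be a unit vector. Since $R_t$ is constant along $y$,
\[
R_{Q,t}(z+ay_\perp)=\E[R_t(X_U-ay_U+z)\mid X\in Q]\qquad(a\in\R).
\]
Given $X\in Q$, the variables $v_i'X$ are independent. Each has a unimodal density bounded by $b/\sqrt{2\pi}$, whose total variation is therefore at most $b$. Shifting $X_U$ by $ay_U$ thus changes its density by at most $b|a|\sum_i|v_i'y|\le b|a|\delta_s$ in $L^1$. So the weak derivative of $R_{Q,t}$ along $y_\perp$ is bounded by $b\delta_s$. The derivative of $P_{Q,t}$ along $y_\perp$ is the projection of this derivative onto degree at most $k-1$. Hence $y'A(U)y\le b^2\delta_s^2$, and $\|A(U)y\|\le\sqrt k\,b\delta_s$.

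If $\|\hat A\|>\eta$, its top eigenvector satisfies $|y'v_{s+1}|\le\|\hat Ay\|/\eta\le(\sqrt k\,b\delta_s+\xi)/\eta$. Taking the supremum over $y$ gives $\delta_{s+1}\le\Lambda(\delta_s+\xi)$. If this happened for $s=0,\dots,r$, we would have $r+1$ orthonormal vectors with $\delta_{r+1}\le(r+1)\Lambda^{r+1}\xi<1$. That is impossible, since $\dim V\le r$ forces $\sum_{i\le r+1}\dist(v_i,V)^2\ge1$.

\emph{Step 4: cost.} Round $s$ estimates at most $b_s^s|G|(d+1)^k$ means, each of a variable with variance at most $b_s^s$. By Chebyshev's inequality, batches of size polynomial in this number, $k/\xi$ and $s_{\max}/\epsilon$ make the run accurate with probability at least $1-\epsilon/4$. As $\err_\tau\le1$, we obtain $\E\err_\tau(\hat q)\le\epsilon$. The time is polynomial in the same quantities. In case (a), all of them except $(d+1)^k$ are bounded in terms of $M$, $W$ and $\epsilon$. In case (b), all of them except $(d+1)^k$ are at most $W^C\epsilon^{-C\lambda}$.

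Finally, the integrand in \eqref{eq:coef} has second moment at most $1$, so truncating it at $\pm T$ changes its mean by at most $1/T$. Each mean can therefore be obtained to the required accuracy from one statistical query of inverse-polynomial tolerance.
\end{proof}

\subsection{Calibration}

Run Algorithm \ref{alg} on $D_1$ at the three levels, and sort the estimates pointwise into $\hat q_{(1)}\le\hat q_{(2)}\le\hat q_{(3)}$. Put $\hat l=\hat q_{(1)}-\epsilon$, $\hat m=\hat q_{(2)}$ and $\hat u=\hat q_{(3)}+\epsilon$. We calibrate by the rule of \citet{KJL20}. For $c\ge0$ let
\[
\hat l^c=\hat m-c(\hat m-\hat l),\qquad\hat u^c=\hat m+c(\hat u-\hat m).
\]
Given a holdout set $D_2$ of size $n_2\ge1/\alpha$, let $\hat c$ be the smallest $c$ for which $[\hat l^c,\hat u^c]$ covers at least $\lceil(1-\alpha)(n_2+1)\rceil$ of its points.

This is a split conformal interval. For \emph{every} law of $(X,Y)$, its average coverage is at least $1-\alpha$, and its coverage given $D$ falls below $1-\alpha-a$ with probability at most $e^{-2n_2a^2}$ \citep{Vovk12}. So it keeps both guarantees of \citet{KJL20} even when our model is wrong. When the model is right, it also adapts.

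\begin{corollary}\label{cor}
If the law of $(X,Y)$ belongs to $\mathcal P_\tau(M,W,\kappa)$ for each of the three levels, and Algorithm \ref{alg} is run as in Theorem \ref{thm:upper}, then
\[
\E\big[\err_{\alpha/2}(\hat l^{\hat c})+\err_{1/2}(\hat m)+\err_{1-\alpha/2}(\hat u^{\hat c})\big]\le10\epsilon+2/\sqrt{n_2}.
\]
\end{corollary}

\begin{proof}
Since $F(\cdot|x)$ is monotone, sorting does not increase the sum of the three errors. Widening adds at most $2\epsilon$, so the expected sum is at most $5\epsilon$ at $c=1$. Let $\pi(c)$ be the coverage of $[\hat l^c,\hat u^c]$ given $D_1$. Changing $c$ moves both endpoints outward at every $x$, or both inward. It therefore changes the sum by at most
\[
|\pi(\hat c)-\pi(1)|\le|\pi(\hat c)-(1-\alpha)|+|\pi(1)-(1-\alpha)|.
\]
The last term has mean at most $5\epsilon$. The function $\pi$ is a continuous distribution function, so $\pi(\hat c)$ is a uniform order statistic. Its mean is within $1/n_2$ of $1-\alpha$, and its variance is at most $1/(4n_2)$.
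\end{proof}

\section{Limits of efficient constructions}\label{sec:lower}

\subsection{Quantiles}

\begin{theorem}\label{thm:lower}
There are $c,\lambda_0>0$, depending only on $\alpha$, such that the following holds for each of the three levels $\tau$ whenever $\lambda(\kappa,\epsilon)\ge\lambda_0$ and $d\ge1/\epsilon$. No SQ algorithm of cost at most $d^{c\lambda}$ achieves $\E\err_\tau(\hat q)\le\epsilon$ for all laws of index $2$ in $\mathcal P_\tau(11,1,\kappa)$.
\end{theorem}

Together with Theorem \ref{thm:upper}(b), this shows that the optimal SQ cost is $d^{\Theta(\lambda)}$ for fixed $M\ge11$, $W\ge1$ and $r\ge2$, in the range $\lambda\ge\lambda_0$, $d\ge1/\epsilon$. The hard quantile functions share one network architecture. The quantiles at the other two levels are constant, and the hard laws satisfy the hypothesis of Corollary \ref{cor}.

We use Theorem 1.10 of \citet{Sherstov13}: a real polynomial that represents in sign the conjunction of two majority functions, on disjoint sets of $J$ bits, has degree $\Omega(\log J)$. Substituting the two sums of bits into a bivariate polynomial gives the following consequence. For every $j\ge1$ there is an odd $J\le e^{Cj}$ such that no polynomial of degree at most $j$ has the strict sign of $\min(y_1,y_2)$ at all points $y\in\{\pm1,\pm3,\dots,\pm J\}^2$. By Gordan's theorem of the alternative, there is then a probability vector $\nu$ on this grid with
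\begin{equation}\label{eq:gordan}
\sum_y\nu(y)\sgn(\min(y_1,y_2))\,p(y)=0\qquad\text{whenever }\deg p\le j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $j\ge1$, to be chosen in Step 3. Constants depend only on $\alpha$.

We will move moments between squares as follows. Let $g$ be integrable and supported in $[-2,2]^2$, and let $I\subset[-2,2]^2$ be an axis-parallel square of side $a\le1$. Let $(\mathcal L_\beta)_{|\beta|\le j}$ be the products of Legendre polynomials that are orthonormal for Lebesgue measure on $I$. They are bounded by $(C/a)^{j+1}$ on $[-2,2]^2$. Put $g^I=\one_I\sum_\beta(\int g\mathcal L_\beta)\mathcal L_\beta$. Then
\begin{equation}\label{eq:move}
\int g^Ip=\int gp\quad(\deg p\le j),\qquad|g^I|\le(C/a)^{2j+2}\int|g| .
\end{equation}

\emph{Step 1: a corner that polynomials do not see.} On $\R^2$ let
\[
f_0(z)=\max\{-\chi(z),\min(z_1,z_2,\chi(z))\},\qquad\chi(z)=\max\{0,\min(2-|z_1|,2-|z_2|)\}.
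\]
This function has $11$ affine pieces and is bounded by $1$. It vanishes outside $[-2,2]^2$ and equals $\min(z_1,z_2)$ on $[-1,1]^2$. For each grid point $y$, let $I_y$ be the square with center $y/(2J)$ and side $1/(2J)$. These squares are disjoint. On $I_y$, the function $f_0$ has the sign of $\min(y_1,y_2)$, and $|f_0|\ge1/(4J)$. Put
\[
\psi=\frac1{4J}\sum_y\nu(y)\sgn(\min(y_1,y_2))\one_{I_y}.
\]
If $\deg p\le j$, then $y\mapsto\int_{I_y}p$ is a polynomial of degree at most $j$, so $\int\psi p=0$ by \eqref{eq:gordan}.

Let $I$ be the square with the largest $\nu(y)$. On it, $|\psi|\ge1/(4J(J+1)^2)$. By \eqref{eq:move}, there is an $\omega=e^{-Cj^2}$ with $\omega|f_0^I|\le|\psi|/2$ everywhere. Hence
\[
\psi+\omega(f_0-f_0^I)=w_0f_0\qquad\text{for a function }w_0\text{ with }\omega\le w_0\le3 .
\]
Moreover $\int w_0f_0p=0$ for $\deg p\le j$, and $\int w_0|f_0|\ge\frac12\int|\psi|=1/(32J^3)$.

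\emph{Step 2: hiding the weight as well.} Let $\varphi$ be the standard normal density on $\R^2$. For $a\le1/4$ put $f(z)=af_0(z/a)$, which vanishes outside $I_0=[-2a,2a]^2$ and belongs to $\mathcal F(11,1)$. On $I_0$ define
\[
w(z)=\tfrac14w_0(z/a)e^{\|z\|^2/2}\in[\omega/4,1].
\]
Let $g=(w-1)\varphi\one_{I_0}$ and $I_1=[1,2]^2$, and define $w=1-g^{I_1}/\varphi$ outside $I_0$. Since $\int|g|\le16a^2$, \eqref{eq:move} gives $|g^{I_1}|\le\varphi/2$ for a suitable $a=e^{-Cj}$. Under the normal law on $\R^2$ we now have
\begin{equation}\label{eq:hidden}
\omega/4\le w\le3/2,\qquad\E|wf|\ge e^{-Cj},\qquad\E[(w-1)p]=\E[wfp]=0\quad(\deg p\le j).
\end{equation}

\emph{Step 3: the conditional law.} Let $c_0=\min(\alpha,1-\alpha)/10$. Define
\[
F(t|z)=\tau+c_0w(z)(t-f(z))\quad\text{for }|t|\le2,\qquad F(\pm3|z)=\tau\pm4c_0 .
\]
Interpolate linearly on $2\le|t|\le3$. Outside $[-3,3]$, continue with slope $c_0$ until $0$ and $1$ are reached. The density is $c_0w$ on $[-2,2]$, and it is $c_0(4-w(2\mp f))\in(0,4c_0]$ for $\pm t\in(2,3)$. The $\tau$-quantile is $f(z)$. The quantiles at the other two levels are constants, with density $c_0$ within unit distance.

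Let $F_0$ be the distribution function obtained for $w\equiv1$ and $f\equiv0$, and write the density ratio of $F(\cdot|z)$ to $F_0$ as $1+\gamma(z,\cdot)$. Then $|\gamma|\le1$. For each $t$, the function $\gamma(\cdot,t)$ is a linear combination of $w-1$ and $wf$. By \eqref{eq:hidden}, its Hermite coefficients of degree at most $j$ vanish.

Take $j=\lfloor c_1\lambda\rfloor$ with $c_1\le1$ small, and then $\lambda_0$ large. Since $j^2\le c_1^2\log\kappa$ and $j\le c_1\log(1/\epsilon)$, we can arrange that
\[
16\le j\le\log d,\qquad c_0\omega/4\ge1/\kappa,\qquad c_0\E|wf|\ge11\epsilon .
\]
For a $d\times2$ matrix $B$ with orthonormal columns, let $X$ be standard normal and let $Y$ have conditional distribution function $F(\cdot|B'X)$. This law has index $2$ and belongs to $\mathcal P_\tau(11,1,\kappa)$.

\emph{Step 4: queries do not find $B$.} Let $T=d^{j/16}\ge1/\epsilon$. For two independent uniformly random such matrices, $\|B'\tilde B\|>d^{-1/4}$ has probability at most $8e^{-\sqrt d/8}$, by concentration on the sphere. Since $j\le\log d$ and $d\ge e^{\lambda_0}$ is large, there are $\lceil T^4\rceil$ matrices $B_i$ with $\|B_i'B_{i'}\|\le d^{-1/4}$ for $i\ne i'$. Let $\E_i$ refer to the corresponding laws. Let $\E_0$ refer to the law under which $X$ is standard normal and $Y\sim F_0$ is independent of $X$.

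Put $\gamma_i=\gamma(B_i'X,Y)$. Use the singular value decomposition of $B_i'B_{i'}$ to split $B_i'X$ and $B_{i'}'X$ into two independent pairs of normal variables with correlation at most $d^{-1/4}$. The Hermite expansion then gives $|\E_0\gamma_i\gamma_{i'}|\le d^{-j/4}=T^{-4}$. So the Gram matrix of the $\gamma_i$ has norm at most $2$, and every query $\phi$ satisfies
\[
\sum_i(\E_i\phi-\E_0\phi)^2=\sum_i(\E_0\phi\gamma_i)^2\le2 .
\]
Hence $\E_0\phi$ is within $1/T$ of $\E_i\phi$ for all but $2T^2$ indices $i$.

Consider an algorithm of cost $T$, and let the adversary answer $\E_0\phi$ whenever this is allowed. Fix the random seed, and let $\hat q$ be the output when all answers are $\E_0\phi$. Put $r_0(x)=F_0(\hat q(x))-\tau$, and add the query $\sgn(r_0(x))(\one_{y\le\hat q(x)}-\tau)$. There are now at most $2T$ queries. Since $4T^3\le T^4/2$, all answers $\E_0\phi$ are allowed for at least half of the indices $i$.

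For such an $i$ the algorithm returns $\hat q$. Let $r_i(x)=F(\hat q(x)|B_i'x)-\tau$. The added query shows that $\E|r_0|\le\E|r_i|+\epsilon$. The density ratio is at most $2$ and $F_0(0)=\tau$, so
\[
|r_i(x)+c_0(wf)(B_i'x)|=|F(\hat q(x)|B_i'x)-F(0|B_i'x)|\le2|r_0(x)| .
\]
Thus $11\epsilon\le c_0\E|wf|\le3\E|r_i|+2\epsilon$, that is, $\err_\tau(\hat q)\ge3\epsilon$ under the $i$th law. Averaging over the seed and over $i$, some law has $\E\err_\tau(\hat q)\ge3\epsilon/2$. Finally, $T\ge d^{c\lambda}$ with $c=c_1/32$.
\end{proof}

\subsection{Means}

For the conditional mean, the analogue of \eqref{eq:sandwich} has weight identically $1$, however the variance changes with $x$. This removes $\kappa$ from the exponent.

\begin{theorem}\label{thm:mean}
Let $X\sim N(0,I_d)$, let $f(x)=\E[Y\mid X=x]$ belong to $\mathcal F(M,W)$, let $\mathrm{Var}(Y\mid X)\le W^2$, and let $\epsilon\le1/2$. In time $(dW/\epsilon)^C$, with $C$ depending only on $M$, one can compute $\hat f$ such that $\E[\,|\hat f(X)-f(X)|\mid D]\le\epsilon$ with probability at least $1-\epsilon$.
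\end{theorem}

The algorithm uses only sample means of variables with polynomially bounded variance. As in Theorem \ref{thm:upper}, it can be run with statistical queries at polynomial cost.

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Put $\epsilon_1=\epsilon^2/(9MW^2)$. Lemma \ref{lem:key}, with $m=M^2$, $\kappa=2$ and accuracy $\epsilon_1$, gives a degree $k\le C$ and a correlation $\theta\ge\epsilon_1^C$. Let $P$ be the projection of $f$ onto polynomials of degree at most $k+1$, and let $A=\E[\nabla P\nabla P']$. Like $f$, the polynomial $P$ depends only on the projection of $x$ onto the span of the $\nabla a_i$, so $A$ has rank at most $M$. The coefficients $\E[YH_\beta(X)]$ of $P$ are means of variables with variance at most $CW^2$. In the stated time we can therefore compute $\hat A$ with $\|\hat A-A\|\le\theta^2/4$, with probability at least $1-\epsilon/2$.

Let $U$ consist of the top $\min(M,d)$ eigenvectors of $\hat A$. By Weyl's inequality, every unit vector $v\in U^\perp$ has $v'Av\le\theta^2/2$. The function $h=\partial_vf/W$ is bounded by $1$ and is constant on the cells cut out by the nonzero differences $a_i-a_{i'}$. Its projection onto degree at most $k$ is $\partial_vP/W$, whose norm is less than $\theta$. Lemma \ref{lem:key} with $w\equiv1$ forces $\E h^2\le\E|h|<\epsilon_1$.

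The vector $(\nabla f)_\perp$ lies in a fixed subspace of $U^\perp$ of dimension at most $M$, so $\E\|(\nabla f)_\perp\|^2\le MW^2\epsilon_1$. By the Poincar\'e inequality, $f_U=\E[f\mid X_U]$ satisfies $\E|f-f_U|\le\epsilon/3$. This function is $W$-Lipschitz. With $b=\lceil(6MW/\epsilon)^2\rceil$ intervals per direction, the argument for \eqref{eq:delta} shows that the cell means $\E[Y\mid X\in Q]$ approximate $f_U$ to within $\epsilon/3$ in $L^1$. A new batch of polynomial size estimates these at most $b^M$ means to within $\epsilon/3$, with probability at least $1-\epsilon/2$.
\end{proof}

\subsection{Discussion of contributions}

The main results are Theorems \ref{thm:upper} and \ref{thm:lower}. To our knowledge, neither the exponent $\sqrt{\log\kappa}$ nor an algorithm polynomial in $d$ and $1/\epsilon$ was known for conditional quantiles given by deep networks. The new ingredients are the tilting argument in Lemma \ref{lem:key} and the noise construction in Theorem \ref{thm:lower}, which hides the network at all thresholds simultaneously. The square root has the same source on both sides. A polynomial of degree $\ell$ can match the sign at a corner over about $\ell$ dyadic scales, and it can be as small as $2^{-\Theta(\ell^2)}$ where it fails.

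Several tools are borrowed. Combining Newman's polynomials to match a function of several halfspaces is due to \citet{BRS95}. The concavity in Step 2 of Lemma \ref{lem:key} is a multivariate form of a known property of moments of log-concave laws \citep{Bobkov03}. \citet{DKKTZ22} used sign-matching polynomials to learn a single halfspace with Massart noise, where an exponent $\log(1/\epsilon)$ also appears. Growing a subspace by conditional Hermite moments is the scheme of \citet{DIKR25} and \citet{DLB25}; Lemma \ref{lem:key} supplies the degree that it needs here. Hiding a moment-matched law in a random subspace goes back to \citet{DKS17}. Theorem \ref{thm:mean} serves as the point of comparison, and we claim no priority for it. A recent preprint on agnostic learning \citep{PTAS26} also treats networks of fixed architecture under Gaussian inputs.

The results have limits. Adaptation is proved only for Gaussian covariates and for quantiles that are exactly of the stated form. The constants in the exponents are exponential in $M^2$, and Algorithm \ref{alg} returns a step function, so it is not a practical replacement for training a network. The lower bound is for SQ algorithms and for noise constructed for the purpose. It says nothing about more special families, such as normal errors with varying scale. We do not know whether the index assumption can be removed from Theorem \ref{thm:upper}(b).

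\section{Conclusion}

The analogy between means and quantiles, which motivates quantile networks, holds only in part once computation is counted. For Gaussian covariates and networks of fixed size, conditional means can be learned in polynomial time. So can adaptive prediction intervals, if heteroskedasticity is bounded and the response depends on a fixed number of projections. As heteroskedasticity grows, the exponent of $d$ that SQ algorithms need grows like $\sqrt{\log\kappa}$ until it reaches the order of $\log(1/\epsilon)$, and Algorithm \ref{alg} attains this rate. This does not contradict the conjecture of \citet{KJL20}, which presupposes risk minimization. It determines what that assumption costs in this model.

\end{document}
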